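# ACE: Anchored Correlation Extrapolation and the Limits of Noise Cancellation for Isotropic Random Trainers

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can have $m$ executors run an unlearning trainer on noisy copies of a confidential checkpoint and then estimate the noise-free update. DARC cancels the first-order effect of the noise while keeping the checkpoint Rényi-private against $t$ colluding executors. We determine how much more can be cancelled when the trainer is a random map with isotropic increments and the dimension satisfies $d\ge C_0t\log m$. For every finite smoothness exponent $H>0$ and fixed privacy scale $\sigma\le1$, the minimax mean-square error is
$$\Theta\big((\log(2t)/\log m)^{H}\big).$$
The lower bound allows non-Gaussian and adaptive publication, arbitrary decoders, and exact replies. If the trainer has a fractional Brownian component, or if the replies are noisy, we also find the limiting constant. For a fixed integer $k\ge1$, let $t\to\infty$ with $t^k\ll m\le t^{k+1-\delta}$ and $d\gg t\log m$. The optimal error then converges to an explicit Poisson tail. For fractional Brownian trainers with exact replies, this limit is $2^{H-1}\prod_{j=1}^k(1-H/j)$ times the error of one noisy copy, whereas equal-scale DARC has $\Omega(t^H)$ times that error. A Gaussian code with fixed weights, which we call ACE, attains the optimal decay and the limiting constants.

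## 1 Introduction

DARC (Anonymous, 2027) studies unlearning when the checkpoint and the forget data have different owners. The server publishes $m$ copies whose Gaussian perturbations have weighted sum zero, and it averages the returned updates. Any $t$ copies satisfy a Rényi privacy bound. For a smooth trainer, the average has no first-order error. A second-order bias remains, and DARC's Appendix C.7 shows that more copies do not remove it.

That bias might be a feature of one code. If the trainer is a polynomial of degree $k$, real-valued secret sharing recovers its output exactly from $kt+1$ copies. Trainers, however, contain clipping, adaptive normalization and nonsmooth activations. DARC's measurements also suggest behavior outside the Taylor regime. In its Appendix J.4, a tenfold increase in noise raises the mean relative update error from 0.257 to 0.428, while a quadratic remainder would grow a hundredfold. We therefore ask *how accurately any coalition-private protocol can recover an update of limited smoothness from $m$ copies.*

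We answer this for random trainers with isotropic increments. The governing quantity is $\log m/\log(2t)$, in place of the ratio $m/t$ that governs polynomials. Privacy forces the copies to lie near a hyperplane that misses the checkpoint, with slope $O(t^{-1/2})$. The order-$j$ response across that hyperplane therefore has size $t^{-j/2}$. For a rough trainer, about $t^j$ copies are needed to separate this response from the trainer's own fine-scale variation.

**Contributions.**

1. **Cancellation to any order without differentiability.** ACE (*Anchored Correlation Extrapolation*) removes the first $k$ orders of the Gaussian noise response once $m\gg t^k$. Its guarantee holds in every dimension and uses only second moments of the trainer's increments (Theorem 1).
2. **The optimal rate for every finite smoothness.** For a fixed increment law of smoothness $H$, fixed $\sigma\le1$, and $d\ge C_0t\log m$, the minimax error has order $(\log(2t)/\log m)^H$ for all $1\le t<m$ (Theorem 2). Polynomially many copies in $t$ therefore leave a constant error, even for twice differentiable trainers with exact replies.
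3. **An exact staircase.** For rough trainers or noisy replies, we identify the limiting error between consecutive powers of $t$, as $t\to\infty$ with $d\gg t\log m$ (Theorem 3). On fractional Brownian trainers, equal-scale DARC exceeds the optimum by a factor $\Omega(t^H)$ (Proposition 1).

## 2 Related Work

**Private computation over the reals.** Polynomial evaluation with $kt+1$ parties goes back to Ben-Or et al. (1988), and Soleymani et al. (2020) give an analog version. Cadambe et al. (2023) find the optimal privacy–accuracy tradeoff for multiplication with at most $2t$ nodes. Hu & Cadambe (2026) extend it to $M$ factors with between $(M-1)t+1$ and $Mt$ nodes. These are the closest optimality results we know. They concern a known product and linear decoders. From Cadambe et al. we borrow the idea of a common noise layer that supplies privacy, with a faint second copy of that noise hidden beneath further masking.

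**Approximate coded computing.** Martínez Luaña et al. (2024) add privacy to rational-interpolation codes for general functions. Moradi et al. (2026) study general coded computing with stragglers. We know of no earlier matching bounds in $m$ and $t$ for coalition-private evaluation of a finitely smooth random map.

**Random fields and extrapolation.** Schoenberg (1938) characterized the isotropic increment laws that exist in every dimension. Lévy (1965) observed that Brownian motion indexed by Hilbert space can be predicted exactly from distant values. In fixed dimension it is locally nondeterministic (Pitt, 1978). Ghorbani et al. (2021) prove a staircase for kernel regression with randomly sampled points, with steps at powers of the dimension. Our steps occur at powers of the collusion threshold, and the points are optimized over all private protocols. Extrapolation in a noise parameter is the idea behind SIMEX (Cook & Stefanski, 1994).

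**Proof techniques.** Lemma 3 is a linear-algebraic form of the conditioning argument of Raghavendra & Tan (2012). Lemma 5 combines an inequality of Vybíral (2020) with a Markov-type bound for exponential sums, in the tradition of Borwein & Erdélyi (1995). Lemma 6 uses random projection as in Johnson & Lindenstrauss (1984).

## 3 Setting and Threat Model

The server holds a whitened checkpoint $\theta\in\mathbb R^d$. Write $|x|=\|x\|_2/\sqrt d$ for the root-mean-square norm. We work in canonical coordinates, which corresponds to DARC with revealed, optimizer-compatible keys.

**Trainers.** The update map depends on data that the server does not have. We model it as a jointly measurable random map $F:\mathbb R^d\to\mathbb R^d$, independent of the server's coins. The class $\mathcal F_v$ consists of all such maps with
$$\mathbb E|F(x)-F(y)|^2=v(|x-y|^2),\qquad v(s)=bs+\int_{(0,\infty)}(1-e^{-\lambda s})\,\nu(d\lambda).\tag{1}$$
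Here $b\ge0$ and $\int\min(1,\lambda)\,d\nu<\infty$. This is Schoenberg's general form, and $v$ is called the variogram. We assume $v(s)=O(s^c)$ near zero for some $c>0$, so that the associated Gaussian field has a continuous version.

Put $\bar\nu(\Lambda)=\nu([\Lambda,\infty))$. We say that $v$ has **smoothness $H$** if $\Lambda^H\bar\nu(\Lambda)$ is bounded above and away from zero on $\Lambda\ge1$. There are two standard examples.

- The fractional Brownian variogram $v(s)=s^H$, with $0<H<1$, has $\nu(d\lambda)\propto\lambda^{-1-H}d\lambda$.
- The Matérn variogram has $\nu(d\lambda)\propto\lambda^{-1-H}e^{-1/(4\lambda)}d\lambda$, for any $H>0$. For $H>2$ its Gaussian field is twice continuously differentiable, so it has the locally Lipschitz Jacobian that DARC assumes.

**Protocols.** The server sends a view $X_i\in\mathbb R^d$ to executor $i$, for $i=1,\dots,m$, and receives $F(X_i)+\xi_i$. The errors $\xi_i\sim\mathcal N(0,\eta^2I)$ are independent. The case $\eta=0$ models exact replies with a shared training seed, and $\eta>0$ models variation between runs. Each view, and the final estimate $\widehat\Delta$, may be any measurable function of $\theta$, the server's coins and the earlier replies.

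**Coalition privacy.** A protocol is **$(t,\sigma)$-private** if, for every trainer law in $\mathcal F_v$, every $S$ with $|S|\le t$, all $\theta,\theta'$, and all Rényi orders $q>1$,
$$D_q\big(X_S(\theta)\,\|\,X_S(\theta')\big)\le\frac{q\|\theta-\theta'\|_2^2}{2\sigma^2}.\tag{2}$$
This is the metric form of Rényi privacy (Mironov, 2017) in DARC's Eq. (27). One copy $\theta+\mathcal N(0,\sigma^2I)$ meets it with equality. We study the minimax error
$$\mathcal R=\inf_{(t,\sigma)\text{-private protocols}}\ \sup_{F\in\mathcal F_v,\ \theta}\ \mathbb E|\widehat\Delta-F(\theta)|^2 .$$

## 4 ACE: Anchored Publication and Extrapolated Decoding

### 4.1 Publication code

Fix an order $1\le k<m$ and a number $0<h<1$, and set
$$\kappa^2=\sigma^2\Big(1+\frac{th^2}{1-h^2}\Big),\qquad z_l=\frac{lh}{k}\quad(0\le l\le k).$$
Split the executors into $k+1$ groups of sizes $n_l\ge\lfloor m/(k+1)\rfloor$. An executor $i$ in group $l$ is assigned $h_i=z_l$. Draw independent standard Gaussian vectors $G,W_1,\dots,W_m$, and put
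$$Y=\theta-\kappa G,\qquad X_i=Y+\kappa\Big(h_iG+\sqrt{1-h_i^2}\,W_i\Big).\tag{3}$$
Seen from the anchor $Y$, the checkpoint and the views are Gaussian perturbations of equal size. The perturbation of view $i$ has correlation $h_i$ with that of the checkpoint.

### 4.2 Decoding

The checkpoint corresponds to correlation one, so the server extrapolates the group means to that value:
$$L_l=\prod_{l'\ne l}\frac{1-z_{l'}}{z_l-z_{l'}},\qquad w_i=\frac{L_l}{n_l}\ \ (i\text{ in group }l),\qquad\widehat\Delta=\sum_iw_i\big(F(X_i)+\xi_i\big).\tag{4}$$
Lagrange interpolation gives $\sum_iw_ih_i^j=1$ for $0\le j\le k$. The code and weights do not depend on $v$. The server can process the executors one at a time, storing a constant number of model-sized vectors.

## 5 Optimal Recovery under Coalition Privacy

### 5.1 Privacy and error of ACE

Let $\pi_j(y)=e^{-y}y^j/j!$. For $k\ge1$ and $s>0$, define the Poisson tail
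$$T_k(s)=\frac12\int\sum_{j>k}\pi_j(2\lambda s)\,\nu(d\lambda)=\frac12\sum_{j=0}^k\frac{(-2s)^j}{j!}\,v^{(j)}(2s).\tag{5}$$
The second form follows by differentiating (1). Let $\chi$ have the law of $\|G\|_2^2/d$.

**Theorem 1 (Order-$k$ cancellation).** *ACE is $(t,\sigma)$-private. For every $d$, every $F\in\mathcal F_v$ and every $\theta$,*
$$\mathbb E|\widehat\Delta-F(\theta)|^2\le\mathbb E\,T_k(\kappa^2\chi)+\frac{2(k+1)(2e/h)^{2k}}{m}\big(v(\kappa^2)+\eta^2\big).\tag{6}$$

Keeping $\kappa$ close to $\sigma$ requires $h^2\ll1/t$. The second term can then be made small once $m\gg t^k$.

### 5.2 The rate for every finite smoothness

**Theorem 2 (Minimax rate).** *Let $v$ have smoothness $H\in(0,\infty)$. There are constants $c,C>0$ depending only on $v$, and an absolute constant $C_0$, with the following property. Let $1\le t<m$, $0<\sigma\le1$, $\eta\ge0$ and $d\ge C_0t\log m$, and put $J=\log m/\log(2t)$. Then*
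$$c\Big(\frac{\sigma^2}{J}\Big)^H\le\mathcal R\le C\Big(\frac{\sigma^2}{J}\Big)^H+C\big(v(\sigma^2)+\eta^2\big)2^{-J/3}.\tag{7}$$
*In particular, $\mathcal R=\Theta(J^{-H})$ for fixed $v,\sigma,\eta$.*

Within this range of dimensions, a small target error $\varepsilon$ takes $(2t)^{\Theta(\varepsilon^{-1/H})}$ copies. The lower bound places no limit on the decoding weights or on how tightly the views cluster. It therefore covers secret sharing and finite differences in exact arithmetic.

### 5.3 The exact staircase

**Theorem 3 (Limiting constants).** *Fix $v$, $\sigma>0$, $\eta\ge0$, an integer $k\ge1$, and $0<\delta<1$. Assume one of the following:*

- *(a) $\nu(d\lambda)\ge c\lambda^{-1-H}d\lambda$ on $(0,\infty)$, for some $c>0$ and $0<H<1$;*
- *(b) $\eta>0$.*

*Suppose that $t\to\infty$, $m/t^k\to\infty$, $m\le t^{k+1-\delta}$ and $d/(t\log m)\to\infty$. Then $\mathcal R\to T_k(\sigma^2)$, and ACE attains this limit. For $v(s)=s^H$ with $0<H<1$,*
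$$\mathcal R\longrightarrow2^{H-1}\sigma^{2H}\prod_{j=1}^k\Big(1-\frac Hj\Big).\tag{8}$$

Condition (a) asks only for an arbitrarily small fixed fractional Brownian component. The rest of the trainer may be analytic.

## 6 Comparison with DARC

Equal-scale DARC publishes $\theta+e_i$, where the Gaussian vectors $e_i$ have covariance $\kappa^2I$ and cross-covariance $-\kappa^2I/(m-1)$. It decodes with weights $1/m$. By its Theorem 1, the least variance satisfying (2) is $\kappa^2=\sigma^2t(m-1)/(m-t)$. Its Proposition 4 shows that equal scales optimize its privacy–curvature bound.

**Proposition 1 (Zero-sum averaging on rough trainers).** *Let $v(s)=s^H$ with $0<H<1$, and let $\eta=0$. One noisy copy has error $\sigma^{2H}\mathbb E\chi^H$. Equal-scale DARC at the same privacy level has that error multiplied by*
$$\Big(\frac{t(m-1)}{m-t}\Big)^H\Big[1-\Big(\frac{m-1}{2m}\Big)^{1-H}\Big]\ \ge\ (1-2^{H-1})\,t^H .$$

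Table 1: Mean-square error relative to one noisy copy, for $v(s)=\sqrt s$ and $\eta=0$. The last three rows are the limits in Theorem 3.

| Protocol | Copies | Relative error |
|---|---|---|
| Equal-scale DARC | any $m>t$ | at least $0.29\sqrt t$ |
| ACE (optimal) | $t\ll m\le t^{2-\delta}$ | 0.354 |
| ACE (optimal) | $t^2\ll m\le t^{3-\delta}$ | 0.265 |
| ACE (optimal) | $t^3\ll m\le t^{4-\delta}$ | 0.221 |

**A gradient step with $H=1/2$.** Consider the signed hinge loss $\sum_n\zeta_n(\langle a_n,x\rangle-b_n)_+$. The $a_n$ are independent uniform unit vectors, the $b_n$ form a homogeneous Poisson process on $(0,\infty)$, and independent fair signs $\zeta_n$ mark retain and forget examples. The mean-square difference between the gradients at $x$ and $y$ is proportional to the expected number of hinges separating them. That number is proportional to $|x-y|$, as in Chentsov (1957). One gradient step of suitable size therefore has $v(s)=\sqrt s$.

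## 7 Conclusion

For isotropic random trainers of finite smoothness in high dimension, additional copies can remove DARC's residual bias, but only at a logarithmic rate. For rough trainers or noisy replies, each further order of cancellation multiplies the number of copies by $t^{1+o(1)}$.

Three cases remain open. We do not determine the constant at the steps of the staircase, which include $m=t+1$. We do not determine it for $H\ge1$ with exact replies. For $H>1$, the two sides of (7) need not match if $\sigma\to0$ while $J$ stays bounded.

## A Appendix Roadmap and Claim Scope

Appendix B proves the upper bounds and Proposition 1. Appendix C reduces any private protocol to a weighted configuration of points, and Appendix D describes such configurations. Appendices E and F prove the lower bounds in Theorems 2 and 3.

All results concern one view per executor and average the error over the random trainer. We do not claim that a particular LLM trainer satisfies (1). For general protocols, the lower bounds use a Gaussian member of $\mathcal F_v$. For protocols whose views and normalized linear weights do not depend on the replies, they hold for every member, including the hinge example. This is because the error of such a protocol is given by the following identity, which follows from (1) by polarization. For fixed points $x_i$ and real coefficients with $\sum_ic_i=0$,
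$$\mathbb E\Big|\sum_ic_iF(x_i)\Big|^2=-\frac12\sum_{i,l}c_ic_l\,v(|x_i-x_l|^2).\tag{9}$$

## B Analysis of the Codes

### B.1 Proof of Theorem 1

**Privacy.** For a coalition $S$, replacing $\theta$ by $\theta+a$ in (3) has the same effect as the shifts
$$G\mapsto G-\frac a\kappa,\qquad W_i\mapsto W_i+\frac{h_ia}{\kappa\sqrt{1-h_i^2}}\quad(i\in S).$$
By the Gaussian divergence formula and data processing, the divergence is at most
$$\frac{q\|a\|_2^2}{2\kappa^2}\Big(1+\sum_{i\in S}\frac{h_i^2}{1-h_i^2}\Big)\le\frac{q\|a\|_2^2}{2\sigma^2}.$$

**Error identity.** Regard $\theta$ as one more view, with correlation parameter $1$ and coefficient $-1$. For distinct indices $i,l$, the perturbations of $Y$ have correlation $\rho=h_ih_l$, so $|X_i-X_l|^2$ has the law of $2\kappa^2(1-\rho)\chi$. Since $1-e^{-y(1-\rho)}=\sum_j\pi_j(y)(1-\rho^j)$,
$$\frac12\mathbb E\,v\big(2\kappa^2(1-\rho)\chi\big)=\sum_{j\ge1}a_j(1-\rho^j),\qquad a_j=b\kappa^2\mathbf 1_{j=1}+\frac12\mathbb E\int\pi_j(2\lambda\kappa^2\chi)\,d\nu .$$
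We have $\sum_{j>k}a_j=\mathbb E\,T_k(\kappa^2\chi)$. Concavity of $v$ gives $\sum_{j\ge1}a_j\le v(\kappa^2)$. Applying (9) conditionally on the views, the error equals
$$\sum_{j\ge1}a_j\Big[\Big(1-\sum_iw_ih_i^j\Big)^2+\sum_iw_i^2(1-h_i^{2j})\Big]+\eta^2\sum_iw_i^2.\tag{10}$$

**Bias.** The first square in (10) vanishes for $j\le k$. Let $\mathsf h_n$ be the complete homogeneous symmetric polynomial of degree $n$. For $j>k$, Newton's remainder formula for $z^j$ gives
$$1-\sum_lL_lz_l^j=\prod_l(1-z_l)\sum_{n=0}^{j-k-1}\mathsf h_n(z_0,\dots,z_k).$$
The nodes lie in $[0,1)$ and $\sum_{n\ge0}\mathsf h_n=\prod_l(1-z_l)^{-1}$, so this quantity lies in $[0,1]$.

**Variance.** We have $|L_l|\le(k/h)^k/(l!(k-l)!)$. Hence $\sum_l|L_l|\le(2k/h)^k/k!\le(2e/h)^k$. Since $n_l\ge m/(2(k+1))$,
$$\sum_iw_i^2=\sum_l\frac{L_l^2}{n_l}\le\frac{2(k+1)(2e/h)^{2k}}m.$$
Substituting into (10) proves (6). □

### B.2 Upper bounds in Theorems 2 and 3

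For Theorem 2, take $k=\lfloor J/12\rfloor$. If $k<2H+2$, then $J$ is bounded in terms of $H$. In that case use one noisy copy and send zero to the other executors. The error is at most $v(\sigma^2)+\eta^2$, as required.

Otherwise use ACE with $h^2=1/(t+1)$, so that $\kappa^2=2\sigma^2$. We have $4e^2(t+1)\le(2t)^6$ and $m=(2t)^J\ge2^J$. The prefactor in the second term of (6) is therefore at most $2(k+1)m^{-1/2}\le C2^{-J/3}$.

For the first term, let $\Gamma$ have the gamma distribution with shape $k+1$ and scale one. Then $\sum_{j>k}\pi_j(y)=\Pr(\Gamma\le y)$, so
$$T_k(s)=\tfrac12\,\mathbb E\,\bar\nu\big(\Gamma/(2s)\big).$$
For $\Lambda\le1$ we have $\bar\nu(\Lambda)\le C/\Lambda$. Thus $\bar\nu(\Lambda)\le C(\Lambda^{-H}+\Lambda^{-H-1})$ for all $\Lambda>0$. For $p\in\{H,H+1\}$, we have $\mathbb E\Gamma^{-p}\le Ck^{-p}$ and $\mathbb E\chi^p\le C$. Since $\sigma^2/k\le1$, it follows that $\mathbb E\,T_k(2\sigma^2\chi)\le C(\sigma^2/J)^H$.

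For Theorem 3, take $h^2=t^{-1}(t^k/m)^{1/(2k)}$. Then $\kappa\to\sigma$, and the second term of (6) is $O((t^k/m)^{1/2})$. The function $T_k$ is continuous with at most linear growth, and $\chi\to1$ in $L^2$. The first term therefore tends to $T_k(\sigma^2)$. Formula (8) follows from (5) and the identity $\sum_{j=0}^k(-1)^j\binom Hj=\prod_{j=1}^k(1-H/j)$. □

### B.3 Proof of Proposition 1

The single-copy formula is immediate from (1). For DARC, $|e_i|^2$ has the law of $\kappa^2\chi$. For $i\ne l$, $|e_i-e_l|^2$ has the law of $\frac{2m}{m-1}\kappa^2\chi$. By (9), the error is
$$\kappa^{2H}\,\mathbb E\chi^H\Big[1-\frac{m-1}{2m}\Big(\frac{2m}{m-1}\Big)^H\Big].$$
Insert $\kappa^2=\sigma^2t(m-1)/(m-t)\ge t\sigma^2$ and use $(m-1)/(2m)\le1/2$. □

## C From Privacy to Geometry

### C.1 No coalition spans a point near the checkpoint

**Lemma 1.** *For $0<\epsilon<1$ there is $c_\epsilon>0$ with the following property. Fix a $(t,\sigma)$-private protocol with $t\le\epsilon^2d/40$, and fix a trainer law. Draw $\theta$ uniformly from a sufficiently large ball $B$. With probability at least $1-6m^te^{-c_\epsilon d}$, every $x$ in the linear span of at most $t$ views satisfies $|x-\theta|^2\ge(1-\epsilon)\sigma^2$.*

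*Proof.* Rescale so that $\sigma=1$, and fix $S$ with $|S|=t$. By (2), the laws of $X=X_S$ are mutually absolutely continuous, so they have positive densities $p_\theta$ with respect to a common measure. Let $\Pi$ project onto the orthogonal complement of the span of $X$, and let $n\ge d-t$ be its rank.

Put $\beta=\epsilon/2$ and $\zeta=\epsilon^2/40$. Let $\theta'=\theta+\sqrt\beta\,G$, where $G$ is an independent standard Gaussian vector. Define
$$\varphi_X(y)=e^{-\|\Pi y\|_2^2/2},\qquad\psi_X(y)=(1+\beta)^{-n/2}e^{-\|\Pi y\|_2^2/(2(1+\beta))}.$$
Then $\psi_X=\varphi_X*\gamma$, where $\gamma$ is the density of $\mathcal N(0,\beta I)$. The variable
$$Z=\mathbf 1_{\theta'\in B}\,\frac{p_{\theta'}(X)\,\varphi_X(\theta)}{p_\theta(X)\,\psi_X(\theta')}$$
satisfies
$$\mathbb EZ=\frac1{\operatorname{vol}B}\int_Bd\theta'\int p_{\theta'}(x)\,dx\int_B\gamma(\theta'-\theta)\frac{\varphi_x(\theta)}{\psi_x(\theta')}\,d\theta\le1.\tag{11}$$

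Let $A$ be the event $\|\Pi\theta\|_2^2\le(1-\epsilon)d$. For each of the following five statements, the probability that $A$ occurs and the statement fails is at most $e^{-c_\epsilon d}$.

1. $\theta'\in B$.
2. $\|G\|_2^2\le(1+\zeta)d$.
3. $\|\Pi G\|_2^2\ge(1-2\zeta)d$.
4. $G^\top\Pi\theta\ge-\zeta d$.
5. If statement 2 holds, then $\log\frac{p_\theta(X)}{p_{\theta'}(X)}\le\frac\beta2\|G\|_2^2+\zeta d$.

The first holds when $B$ is large. The next three are Gaussian tail bounds, since $G$ is independent of $(\theta,X)$ and $n\ge(1-\zeta)d$. For the fifth, condition on $(\theta,\theta')$ and put $a=\beta\|G\|_2^2/2\le d/2$. By (2) at order $1+\zeta$ and Markov's inequality, the failure probability is at most $e^{\zeta(1+\zeta)a-\zeta(a+\zeta d)}\le e^{-\zeta^2d/2}$.

Direct expansion gives
$$\log\frac{\varphi_X(\theta)}{\psi_X(\theta')}=\frac n2\log(1+\beta)+\frac{\beta\big(\|\Pi G\|_2^2-\|\Pi\theta\|_2^2\big)+2\sqrt\beta\,G^\top\Pi\theta}{2(1+\beta)}.$$
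Suppose that $A$ and all five statements hold. Using $\beta\le1/2$ and $\log(1+\beta)\ge\beta-\beta^2/2$, we obtain
$$\log Z\ge\Big(\frac{\beta\epsilon}3-\frac{\beta^2}4-3\zeta\Big)d=\Big(\frac{5\epsilon^2}{48}-3\zeta\Big)d\ge\zeta d.$$
By (11), this has probability at most $e^{-\zeta d}$. Hence $\Pr(A)\le6e^{-c_\epsilon d}$, and a union bound over $S$ finishes the proof. □

### C.2 Reduction to weighted configurations

From now on, $|\cdot|$ denotes the norm of a Euclidean space and $N=m+1$. Call points $x_0,\dots,x_m$ **$(t,r)$-separated** if the affine hull of any at most $t$ of them has distance at least $r$ from the origin. For real weights with $\sum_iw_i=1$, define
$$\mathsf w=\sum_iw_i\delta_{x_i},\qquad\mu=\mathsf w-\delta_0,\qquad Q_\lambda(\mu)=\iint e^{-\lambda|x-y|^2}d\mu\,d\mu,$$
$$\mathcal E=-\frac12\iint v(|x-y|^2)\,d\mu\,d\mu+\eta^2\sum_iw_i^2.$$
The measure $\mu$ has total mass zero, and the linear part of $v$ contributes $b|\int x\,d\mu|^2\ge0$. Therefore
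$$\mathcal E\ge\frac12\int Q_\lambda(\mu)\,\nu(d\lambda)+\eta^2\sum_iw_i^2.\tag{12}$$
Let $\mathcal E_*(r)$ be the infimum of $\mathcal E$ over all such weights and all $(t,r)$-separated configurations, in any dimension.

**Lemma 2.** *If $0<\epsilon<1$ and $t\le\epsilon^2d/40$, then $\mathcal R\ge(1-6m^te^{-c_\epsilon d})\,\mathcal E_*(\sigma\sqrt{1-\epsilon})$.*

*Proof.* Draw $\theta$ as in Lemma 1. Let the coordinates of $F_0$ be independent continuous centered Gaussian fields that vanish at the origin and have variogram $v$. Take $F=F_0-\xi_0$, with an independent $\xi_0\sim\mathcal N(0,\eta^2I)$. Then $F\in\mathcal F_v$.

Condition on $\theta$, on the server's coins, and then on the replies in order. Each view is determined by the variables already conditioned on. The conditional law of $F$ is therefore the same Gaussian law as for views fixed in advance. This is the standard argument for adaptive Gaussian information (Wasilkowski, 1986). In particular, the conditional error of any decoder is at least the error of the best linear predictor for those fixed views.

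Let that predictor have weights $w_1,\dots,w_m$. Put $X_0=0$ and $w_0=1-\sum_{i\ge1}w_i$. Since $F(X_0)+\xi_0=0$, the extra term does not change the predictor. Its residual is
$$\sum_{i=0}^mw_iF_0(X_i)-F_0(\theta)+\sum_{i=0}^mw_i\xi_i.$$
By (9), its error is $\mathcal E$ for the points $x_i=X_i-\theta$. On the event of Lemma 1, these points are $(t,\sigma\sqrt{1-\epsilon})$-separated. □

## D The Structure of Separated Configurations

We work in the span of the points together with one extra orthogonal direction. This space has dimension at most $N+1$.

**Lemma 3 (Near-flatness).** *Let $t\ge2$, let the points be $(t,1)$-separated, and put $\tau=\sqrt{3/t}$. There is a unit vector $u$ such that $g(x)=1-\langle u,x\rangle$ satisfies, for all $i,l$,*
$$|g(x_i)|\le\tau|x_i|,\qquad|g(x_i)-g(x_l)|\le\tau|x_i-x_l|.$$

*Proof.* For $|S|\le t$, let $u_S$ be the shortest vector with $\langle u_S,x_i\rangle=1$ for all $i\in S$, and let $u_\emptyset=0$. If $p$ is the point of the affine hull nearest the origin, then $u_S=p/|p|^2$. Thus $|u_S|\le1$. For $S\subset S'$, the vector $u_{S'}-u_S$ is orthogonal to the points indexed by $S$, and hence to $u_S$. So
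$$|u_{S'}-u_S|^2=|u_{S'}|^2-|u_S|^2.$$

Start from $S=\emptyset$. Whenever adding at most two indices raises $|u_S|^2$ by more than $1/\lfloor t/2\rfloor$, add them. This cannot happen $\lfloor t/2\rfloor$ times, so the process stops with $|S|\le t-2$.

For any $i,l$, the vector $z=u_{S\cup\{i,l\}}-u_S$ then has $|z|\le\tau$. Moreover, $1-\langle u_S,x\rangle=\langle z,x\rangle$ at $x=x_i$ and at $x=x_l$. This gives both inequalities for $u_S$. Adding a component in the extra direction makes the vector a unit vector without changing any $g(x_i)$. □

For any unit vector $u$, with $g(x)=1-\langle u,x\rangle$, define
$$f_{\lambda,j}(x)=g(x)^j\,e^{-\lambda(|x-u|^2-1)}.$$
Note that $f_{\lambda,j}(0)=1$.

**Lemma 4 (Poisson decomposition).** *For every unit vector $u$ and every $\lambda>0$,*
$$Q_\lambda(\mu)\ge\sum_{j\ge0}\pi_j(2\lambda)\Big(1-\int f_{\lambda,j}\,d\mathsf w\Big)^2.$$

*Proof.* Expanding $e^{2\lambda\langle x-u,\,y-u\rangle}$ gives
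$$Q_\lambda(\mu)=\sum_{j\ge0}\frac{(2\lambda)^j}{j!}\Big|\int e^{-\lambda|x-u|^2}(x-u)^{\otimes j}\,d\mu\Big|^2.$$
Bound each norm below by the component along the unit tensor $(-u)^{\otimes j}$, and use $\langle x-u,-u\rangle=g(x)$. □

It remains to show that $\int f_{\lambda,j}\,d\mathsf w$ is small for large $j$. By Lemma 3, $f_{\lambda,j}$ is small at every $x_i$. When $\eta=0$, however, the weights can be arbitrarily large. The next two appendices bound the integral in terms of $\mathcal E$.

## E Lower Bound for Every Finite Smoothness

### E.1 Powers of a function that is small at the views

We use Corollary 2 of Vybíral (2020): if $M$ is a real positive semidefinite $N\times N$ matrix with unit diagonal, then $M\circ M\succeq N^{-1}\mathbf 1\mathbf 1^\top$. Taking $M_{il}=e^{-\Lambda|x_i-x_l|^2/2}$ gives, for real $c_i$,
$$\Big(\sum_ic_i\Big)^2\le N\,Q_\Lambda\Big(\sum_ic_i\delta_{x_i}\Big).\tag{13}$$

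**Lemma 5.** *Let $\mathsf w$ be a real signed measure on at most $N$ points $x_i$. Let $\phi(x)=\int e^{\mathrm i\langle\omega,x\rangle}d\varrho(\omega)$ be real-valued, where $\varrho$ is a finite complex measure. For $\Lambda>0$ and integers $j\ge1$,*
$$\Big|\int\phi^j\,d\mathsf w\Big|\le\sqrt{N\,Q_\Lambda(\mathsf w)}\,\Big(\max_i|\phi(x_i)|+\int\big(e^{N|\omega|/\sqrt\Lambda}-1\big)\,d|\varrho|\Big)^j.\tag{14}$$

*Proof.* Merge repeated points and index the rest from $1$. In $L^2(\mathcal N(0,2\Lambda I))$, consider the linearly independent functions $e_i(y)=e^{\mathrm i\langle y,x_i\rangle}$, and let $V$ be their span. For real $c_i$, we have $\|\sum_ic_ie_i\|^2=Q_\Lambda(\sum_ic_i\delta_{x_i})$.

The operator $A=-\mathrm i\,\partial_\omega$ satisfies $Ae_i=\langle\omega,x_i\rangle e_i$. Gaussian integration by parts gives
$$A^*=-\mathrm i\Big(\partial_\omega-\frac{\langle\omega,y\rangle}{2\Lambda}\Big),\qquad AA^*-A^*A=\frac{|\omega|^2}{2\Lambda}.$$
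Apply Gram–Schmidt to the $e_i$. The resulting basis does not depend on $\omega$. In this basis, $A|_V$ has matrix $M=D+U$, where $D=\operatorname{diag}(\langle\omega,x_i\rangle)$ is real and $U$ is strictly upper triangular. Since $M^*$ is $A^*$ followed by projection onto $V$,
$$\|M^*f\|^2\le\|A^*f\|^2=\|Mf\|^2+\frac{|\omega|^2}{2\Lambda}\|f\|^2\qquad(f\in V).$$
Sum this inequality over the first $l$ basis vectors. The leading $l\times l$ block of $M$ cancels, leaving
$$\sum_{i\le l<i'}|U_{ii'}|^2\le\frac{l|\omega|^2}{2\Lambda}.$$
In particular, this bounds the squared norm of row $l$ of $U$. Summing over rows gives $\|U\|_{\rm op}\le\|U\|_F\le N|\omega|/\sqrt\Lambda$.

Because $e^{\mathrm isD}$ is unitary for real $s$, the Dyson expansion gives $\|e^{\mathrm iM}-e^{\mathrm iD}\|_{\rm op}\le e^{\|U\|_{\rm op}}-1$. Put $\Phi=\int e^{\mathrm iM}d\varrho(\omega)$. Then $\Phi e_i=\phi(x_i)e_i$, while $\int e^{\mathrm iD}d\varrho=\operatorname{diag}(\phi(x_i))$. Hence $\|\Phi\|_{\rm op}$ is at most the quantity raised to the power $j$ in (14). Finally, apply (13) with $c_i=w_i\phi(x_i)^j$, and note that $\sum_ic_ie_i=\Phi^j\sum_iw_ie_i$. □

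### E.2 Proof of the lower bound in Theorem 2

**Normalization.** Apply Lemma 2 with $\epsilon=3/4$. For a large absolute $C_0$, it gives $\mathcal R\ge\frac12\mathcal E_*(r)$ with $r=\sigma/2$.

Take a weighted $(t,r)$-separated configuration and divide its points by $r$. Let $\nu'$ be $r^{-2H}$ times the image of $\nu$ under $\lambda\mapsto r^2\lambda$. Since $r\le1$, we have $\bar\nu'(\Lambda)\ge c\Lambda^{-H}$ for $\Lambda\ge1$. By (12), it suffices to show for the rescaled configuration that
$$\mathcal E':=\frac12\int Q_\lambda(\mu)\,\nu'(d\lambda)\ge cJ^{-H}.$$
Since $J\ge1/2$, we may assume $\mathcal E'\le1$.

**A small test function.** For $\beta\in[1/3,1]$, let $\phi_\beta(x)=g(x)e^{-\beta(|x-u|^2-1)}$. If $u$ comes from Lemma 3, then $|x_i|\le1+|x_i-u|$ gives
$$|\phi_\beta(x_i)|\le e\,\tau\sup_{s\ge0}(1+s)e^{-s^2/3}\le Ct^{-1/2}.$$
If instead $u$ is orthogonal to all the points, then $\phi_\beta(x_i)=e^{-\beta|x_i|^2}\le e^{-1/3}$. Use the first choice when $t$ exceeds a large absolute constant, and the second otherwise. Then, for an absolute $c_0\in(0,1/2)$ and all $\beta\in[1/3,1]$,
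$$\max_i|\phi_\beta(x_i)|\le(2t)^{-2c_0}.$$

For $\omega\sim\mathcal N(0,2\beta I)$, we have the Fourier representation
$$\phi_\beta(x)=\frac{e^\beta}{2\beta}\,\mathbb E\big[\mathrm i\langle\omega,u\rangle e^{\mathrm i\langle\omega,x-u\rangle}\big].$$
Let $\Lambda\ge\Lambda_0=C_1^2N^4$ with $C_1\ge1$, and put $s=N/\sqrt\Lambda\le1/(C_1N)$. The dimension is at most $N+1$. By $e^y-1\le ye^y$ and Hölder's inequality, the integral on the right of (14) is at most
$$Cs\,\mathbb E\big[|\langle\omega,u\rangle|\,|\omega|\,e^{s|\omega|}\big]\le C's\sqrt N\le\frac{C'}{C_1\sqrt N},$$
where $C'$ is absolute. Also, $(2t)^{-c_0}-(2t)^{-2c_0}\ge(1-2^{-c_0})(2N)^{-1/2}$. For a large absolute $C_1$, the quantity raised to the power $j$ in (14) is therefore at most $(2t)^{-c_0}$.

**Choice of scale.** Since $\mathcal E'\le1$, some $\Lambda\ge\Lambda_0$ satisfies $Q_\Lambda(\mu)\le2/\bar\nu'(\Lambda_0)\le CN^{4H}$. By the triangle inequality,
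$$Q_\Lambda(\mathsf w)^{1/2}\le1+Q_\Lambda(\mu)^{1/2}\le CN^{2H}.$$
For integers $j\in[\lambda,3\lambda]$, we have $f_{\lambda,j}=\phi_{\lambda/j}^{\,j}$. Lemma 5 now gives
$$\Big|\int f_{\lambda,j}\,d\mathsf w\Big|\le CN^{2H+1/2}(2t)^{-c_0\lambda}.$$
Recall that $(2t)^J=m\ge2$ and $N\le m^2$. The right side is thus at most $1/2$ for all $\lambda\ge C_2J$, where $C_2\ge8$ depends only on $v$.

**Conclusion.** Such $\lambda$ satisfy $\lambda\ge4$, so Chebyshev's inequality gives $\sum_{\lambda\le j\le3\lambda}\pi_j(2\lambda)\ge1/2$. By Lemma 4, $Q_\lambda(\mu)\ge1/8$. Therefore
$$\mathcal E'\ge\tfrac1{16}\,\bar\nu'(C_2J)\ge cJ^{-H}.\qquad\square$$

## F The Exact Constant

### F.1 Rough trainers control Lipschitz test functions

Locating the steps at $m=t^k$ requires a loss of only $N^{1/2+o(1)}$, in place of the factor $N^{2H+1/2}$ above. Let $\|f\|_{\rm BL}$ be the larger of the supremum norm and the Lipschitz constant of $f$. For a signed measure $\mu$ of total mass zero, put
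$$I_H(\mu)=-\iint|x-y|^{2H}\,d\mu\,d\mu.$$

**Lemma 6.** *Let $0<H<1$ and $\epsilon>0$. Let $\mu$ be a signed measure of total mass zero on a set $E$ of $K$ points in a Euclidean space of any dimension. Every $f:E\to\mathbb R$ satisfies*
$$\Big|\int f\,d\mu\Big|\le C_{H,\epsilon}\,K^{1/2+\epsilon}\,\|f\|_{\rm BL}\,I_H(\mu)^{1/2}.$$

*Proof.* **Step 1: fixed dimension.** Suppose $E\subset\mathbb R^n$ with $n\ge2$. We prove the bound with $K^{1/2}$ and a constant depending on $n$ and $H$. The representation $|x|^{2H}=c\int(1-\cos\langle\omega,x\rangle)|\omega|^{-n-2H}d\omega$ gives
$$I_H(\mu)=c\int|\hat\mu(\omega)|^2\,|\omega|^{-n-2H}\,d\omega\ge0.$$
Put $s=n/2+H<n$. For smooth compactly supported $\phi$, Fourier inversion, Cauchy–Schwarz and Hölder's inequality give
$$\Big|\int\phi\,d\mu\Big|\le C\|\phi\|_{\dot H^s}\,I_H(\mu)^{1/2},\qquad\|\phi\|_{\dot H^s}\le\|\phi\|_{L^2}^{1-s/n}\|\phi\|_{\dot H^n}^{s/n},\tag{15}$$
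where $\dot H^s$ is the homogeneous Sobolev norm.

Normalize $\|f\|_{\rm BL}=1$, and extend $f$ to $\mathbb R^n$ with the same bounds. Let $\psi$ be a smooth probability density supported in the unit ball, and write $\psi_\ell(x)=\ell^{-n}\psi(x/\ell)$. For $\ell\in2^{\mathbb Z}$, define
$$f_\ell=f*(\psi_{\ell/2}-\psi_\ell),\qquad\phi_\ell=f_\ell\cdot\big(\mathbf 1_{\{\operatorname{dist}(\cdot,E)\le\ell\}}*\psi_\ell\big).$$
Then $\phi_\ell=f_\ell$ on $E$, and the support of $\phi_\ell$ has volume at most $CK\ell^n$.

For each multi-index $a$ with $|a|\le n$, the function $\partial^a(\psi_{\ell/2}-\psi_\ell)$ has integral zero, support radius $\ell$, and $L^1$ norm at most $C\ell^{-|a|}$. Together with the product rule, this gives $|\partial^a\phi_\ell|\le C\min(\ell,1)\ell^{-|a|}$. By (15),
$$\Big|\int f_\ell\,d\mu\Big|\le C\sqrt K\,\min(\ell,1)\,\ell^{-H}\,I_H(\mu)^{1/2}.$$
These bounds are summable over dyadic $\ell$ because $0<H<1$. The integrals telescope to $\int f\,d\mu$. Indeed, $f*\psi_\ell\to f$ as $\ell\to0$. As $\ell\to\infty$, the Lipschitz constant of $f*\psi_\ell$ tends to zero, so its integral against $\mu$ does too.

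**Step 2: arbitrary dimension.** Fix $n\ge\max(2,2/\epsilon)$. Let $P$ be a Gaussian linear map into $\mathbb R^n$ with $Px\sim\mathcal N(0,|x|^2I_n)$. For $x\ne0$ and $a>0$, we have $\Pr(|Px|\le a|x|)\le a^n$. By a union bound, with probability greater than $1/2$,
$$|Px-Py|\ge K^{-2/n}|x-y|\qquad\text{for all }x,y\in E.$$
The image measure $P\mu$ satisfies $\mathbb E\,I_H(P\mu)\le nI_H(\mu)$. By Markov's inequality, $I_H(P\mu)\le2nI_H(\mu)$ with probability at least $1/2$. Choose $P$ with both properties. The function $f\circ P^{-1}$ on $PE$ has BL norm at most $K^{2/n}\|f\|_{\rm BL}$, and Step 1 applies to it. □

### F.2 Proof of the lower bound in Theorem 3

Fix $0<r<\sigma$. Since $d/(t\log m)\to\infty$, Lemma 2 gives $\mathcal R\ge(1-o(1))\,\mathcal E_*(r)$. By continuity of $T_k$, it suffices to prove $\liminf\mathcal E_*(r)\ge T_k(r^2)$. Replacing $v(s)$ by $v(r^2s)$ preserves the hypotheses, so we may take $r=1$.

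Choose configurations whose values of $\mathcal E$ converge to the lower limit. We may assume that these values are bounded. For each configuration, take $u$ from Lemma 3.

Fix $\lambda>0$ and $j\ge k+1$, and write $f=f_{\lambda,j}$ and $s_i=|x_i-u|$. Put
$$B=e^\lambda\sup_{s\ge0}(1+s)^{j+1}e^{-\lambda s^2}<\infty.$$
Lemma 3 gives $|g(x_i)|\le\tau(1+s_i)$, so $|f(x_i)|\le B\tau^j$. If $s_i\le s_l$, the same lemma and the mean value theorem give
$$\begin{aligned}|f(x_i)-f(x_l)|&\le e^\lambda|g(x_i)|^j\big(e^{-\lambda s_i^2}-e^{-\lambda s_l^2}\big)+e^{\lambda-\lambda s_l^2}\big|g(x_i)^j-g(x_l)^j\big|\\&\le(2\lambda+j)\,B\,\tau^j\,|x_i-x_l|.\end{aligned}$$

Define $f^\circ$ on $\{0,x_0,\dots,x_m\}$ by $f^\circ(x_i)=f(x_i)$ and $f^\circ(0)=0$. Since $|x_i|\ge1$, we have $\|f^\circ\|_{\rm BL}\le C_{\lambda,j}\,t^{-j/2}$. Also, $\int f\,d\mathsf w=\int f^\circ\,d\mu$.

Under (a), inequality (12) gives $I_H(\mu)\le C\mathcal E$, and we apply Lemma 6. Under (b), it gives $\sum_iw_i^2\le\mathcal E/\eta^2$, and we apply Cauchy–Schwarz. In either case, for every fixed $\epsilon>0$,
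$$\Big|\int f_{\lambda,j}\,d\mathsf w\Big|=O\big(m^{1/2+\epsilon}\,t^{-j/2}\big).$$
Since $m\le t^{k+1-\delta}$ and $j\ge k+1$, this tends to zero when $\epsilon$ is small enough.

This convergence holds for every fixed $\lambda>0$ and $j>k$. Inequality (12), Lemma 4 and Fatou's lemma therefore give
$$\liminf\mathcal E\ \ge\ \frac12\int\sum_{j>k}\pi_j(2\lambda)\,\nu(d\lambda)=T_k(1).$$
Together with Appendix B.2, this proves Theorem 3. □
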